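\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Moment-Constrained Denoising, Deconvolution,\\ and Minimax Rates for Bounded Normal Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

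\begin{document}
\maketitle

\begin{abstract}
One remedy for the overshrinkage of empirical Bayes estimates is to require that they reproduce the first $k$ moments of the latent distribution. Jaffe, Ignatiadis, and Sen proposed this as a path from variance-constrained denoising to full deconvolution, and left its statistical cost undetermined. We determine that cost for Gaussian noise, with latent variables and denoisers confined to a known bounded interval. For $3\le k\le\infty$, the minimax squared error for learning the optimal constrained denoiser from $n$ observations has order
\[
\kappa^{-1}n^{-1/\kappa},\qquad \kappa=\min\{k,k_n\},
\]
where $k_n\sim\log n/\log\log n$ is the largest integer with $k_n^{k_n}\le n$. The constants are uniform in $k$ and $n$, and no regularity of the prior or of the transport map is assumed. The rate is attained by the linear program of those authors, supplied with a method-of-moments estimate of the prior. In dimension two or more, with a ball in place of the interval, the picture changes completely: for every finite $k\ge3$, the minimax error exceeds a constant multiple of $k^{-2}$ at every sample size. The upper bound rests on a structural property of optimal transport on the line: two Wasserstein projections of one atomless law onto sets defined by $k$ moments have distribution functions that cross at most $k-1$ times.
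\end{abstract}

\section{Introduction}

\subsection{Problem Statement and Motivation}

Fix $M>0$ and let $K=\{\theta\in\R^d:\|\theta\|\le M\}$. We consider the model
\begin{equation}\label{eq:model}
\Theta\sim G\qquad\text{and}\qquad (Z\mid\Theta=\theta)\sim\mathcal N(\theta,I_d),
\end{equation}
where $G$ is an unknown member of the set $\Pc(K)$ of probability measures on $K$. We write $F=F_G$ for the law of $Z$ and $f$ for its density, and we observe i.i.d.\ copies $Z_1,\dots,Z_n$ of $Z$.

The posterior mean $\delta_\B(z)=\E[\Theta\mid Z=z]$ predicts each latent variable as well as possible, but its values are less dispersed than the latent variables. Constrained denoising repairs this by prescribing features of the distribution of the estimates. Jaffe, Ignatiadis, and Sen \cite{JIS} developed empirical Bayes (EB) methods for such problems through optimal transport (OT). They found that matching the mean and covariance allows a nearly parametric rate at nondegenerate priors, while matching the whole distribution inherits the logarithmic rate of deconvolution.

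As a compromise they proposed matching finitely many functionals of $G$, with higher moments as the first example. Their guarantee for this method \cite[Theorem~C.1]{JIS} assumes a smooth, strongly convex transport potential. It is also stated in terms of an assumed rate of convergence for the so-called projected latent variable distribution. They identify this rate as the quantity that governs the compromise, but do not determine it. The basic question is therefore open: what does it cost to match $k$ moments, and at what $k$ does the problem become as hard as deconvolution?

\subsection{The Moment-Constrained Denoising Problem}

For $2\le k\le\infty$, let $\Cc_k(G)$ be the set of $H\in\Pc(K)$ that agree with $G$ on all polynomials of degree at most $k$. In particular, $\Cc_\infty(G)=\{G\}$. The problem is
\begin{equation}\label{eq:MCB}
\underset{\delta:\R^d\to K}{\text{minimize}}\quad \E\|\delta(Z)-\Theta\|^2\qquad\text{s.t.}\qquad \delta_\#F\in\Cc_k(G).\tag{$\mathcal{MCB}_k$}
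\end{equation}
This is the general-constrained problem of \cite[Section~3.3]{JIS} with moment and support constraints. As there, the support constraint ensures that a solution exists. We denote the solution by $\delta_{k,G}$, and its law, the projected latent variable distribution, by $H_{k,G}$.

We measure error by the loss used in \cite{JIS}. For $\Gc\subseteq\Pc(K)$, set
\[
\mathsf R_{n,k}(\Gc)=\inf_{\hat\delta}\sup_{G\in\Gc}\E\,\frac1n\sum_{i=1}^n\|\hat\delta_i-\delta_{k,G}(Z_i)\|^2,\qquad
\mathsf W_{n,k}(\Gc)=\inf_{\hat H}\sup_{G\in\Gc}\E\,W_2^2(\hat H,H_{k,G}),
\]
where $\hat\delta_1,\dots,\hat\delta_n$ and $\hat H$ may depend on all the data. We take $\Gc$ to be either $\Pc(K)$ or the set $\Pc_+(K)$ of priors whose support is all of $K$. Priors in $\Pc_+(K)$ have nonsingular covariance, and their moments are interior to the moment space.

\subsection{Summary of Results}

Let $k_n$ be the largest integer with $k_n^{k_n}\le n$, and define
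\begin{equation}\label{eq:rho}
\rho_{n,k}=\kappa^{-1}n^{-1/\kappa},\qquad\kappa=k\wedge k_n.
\end{equation}

\noindent\textbf{Univariate Denoising.}
For $d=1$, both minimax risks have order $\rho_{n,k}$, uniformly over $3\le k\le\infty$ (Theorem~\ref{thm:main}). Thus a fixed number $k$ of moments costs exactly $n^{-1/k}$, with no logarithmic factor. The cost grows with $k$ until $k=k_n$, where it reaches the deconvolution rate $(\log\log n/\log n)^2$. Further moments then cost nothing more. The linear program of \cite{JIS}, with suitable inputs, attains the whole curve. We also show that the worst-case squared Wasserstein distance from $H_{k,G}$ to $G$ has order $k^{-2}$ (Proposition~\ref{prop:bias}). The benefit and the cost of matching $k$ moments are therefore both known up to constants.

\medskip\noindent\textbf{Multivariate Denoising.}
For $d\ge2$ and every finite $k\ge3$, both minimax risks are at least $c/k^2$ for all $n$ (Theorem~\ref{thm:multi}). No estimator is uniformly consistent, even over $\Pc_+(K)$. In the worst case, matching three moments optimally in the plane is harder than estimating all of $G$.

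\subsection{Related Literature}

Variance-constrained Bayes estimation goes back to Louis \cite{Louis} and Ghosh \cite{Ghosh}. Higher moments are matched in the moment-adjusted imputation of \cite{TSD}. The OT description of the distribution-constrained oracle is due to \cite{FMM,GTS}. Problem \eqref{eq:MCB}, its convex relaxation, and the linear program we analyze all come from \cite{JIS}. Transport problems with moment constraints were studied as numerical relaxations in \cite{ACEL}, and the stability of Wasserstein projections for the convex order on the line was studied in \cite{JMP}.

The closest statistical results concern finite mixtures. Heinrich and Kahn \cite{HK} and Wu and Yang \cite{WY} showed that a mixing distribution with $r$ atoms can be estimated in $W_1$ at the optimal rate $n^{-1/(4r-2)}$. From \cite{WY} we borrow the denoised method of moments, and the use of polynomial interpolation and quadrature to compare measures through their moments. In our problem neither $G$ nor $H_{k,G}$ need be discrete. The role of finite support is played by a crossing property that follows from optimality (Theorem~\ref{thm:cross}). The link between crossings and moments is itself classical \cite{KS}.

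For compactly supported priors, the Wasserstein deconvolution rate $\log\log n/\log n$ is known; see \cite[Theorem~5]{WY} and \cite{RW}, and the moment comparison bound of \cite{KV}. We claim no novelty for that endpoint. The slower squared rate $1/\log n$ discussed in \cite[Appendix~B]{JIS} is the minimax rate over classes that allow unbounded supports \cite{DM}. Polynomial deconvolution rates are available when $G$ is itself a Gaussian mixture \cite{KimSen}. We make no assumption of that kind.

\section{Preliminaries on Optimal Transport and Moments}\label{sec:prelim}

Throughout, $c,C$, and the constants in $\lesssim$ and $\asymp$ are positive and depend only on $M$, unless a subscript indicates otherwise. In this section $d=1$.

We use the same letter for $H\in\Pc(K)$ and its distribution function. We write $Q_H$ for its quantile function and $m_j(H)$ for its $j$th moment. Recall that $W_p(H,\tilde H)=\|Q_H-Q_{\tilde H}\|_{L^p(0,1)}$. With $\Delta=H-\tilde H$, integration by parts and Fubini's theorem give
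\begin{equation}\label{eq:fubini}
\int_K t^{j-1}\Delta(t)\dd t=\frac{m_j(\tilde H)-m_j(H)}{j},\qquad
\int_K h|\Delta|=\int_0^1\bigg|\int_{Q_H(u)}^{Q_{\tilde H}(u)}h\bigg|\dd u\quad(h\ge0).
\end{equation}

Let $\nu$ be a compactly supported law with quantile function $a$. Put
\[
A(u)=\int_0^u a,\qquad J_a(H)=\int_K A(H(t))\dd t.
\]
Since $Q_H(u)=M-\int_K\mathbf 1\{u\le H(t)\}\dd t$, we have
\[
W_2^2(\nu,H)=\int_0^1 (a^2-2Ma)+m_2(H)+2J_a(H).
\]
For $k\ge2$, the \emph{projections} of $\nu$ onto $\Cc_k(G)$, meaning its nearest points in $W_2$, are thus the minimizers of $J_a$ over $\Cc_k(G)$. The function $A$ is convex, and it is strictly convex if $\nu$ has no atoms.

We use three classical quadrature rules \cite{KS}. Each sends a law $H\in\Pc(K)$ with infinite support to a finitely supported law in $\Pc(K)$.
\begin{itemize}
\item The Gauss rule has $r$ nodes in $(-M,M)$ and preserves the first $2r-1$ moments.
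\item The Radau rule has the node $-M$ and $r$ nodes in $(-M,M)$, and preserves $2r$ moments.
\item The three-point Lobatto rule has the nodes $\pm M$ and one interior node, and preserves three moments.
\end{itemize}
Their nodes and weights depend continuously on the moments of $H$.

We also use two inequalities from approximation theory \cite{Timan}. The Korkin--Zolotarev inequality states that $\int_I|P|\ge4^{1-k}|I|^k$ for every interval $I$ and monic polynomial $P$ of degree $k-1$. Bernstein's inequality states that $\|g^{(j)}\|_\infty\le\omega^j\|g\|_\infty$ when the Fourier transform of $g$ is supported in $[-\omega,\omega]$.

\section{Oracle Moment-Constrained Denoising}\label{sec:pop}

In this section $G$ is known. Proofs are given in Appendix~\ref{app:pop}. We begin with a version of the existence results of \cite{GTS,JIS} that covers degenerate priors. Write $\nu_G=(\delta_\B)_\#F$.

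\begin{lemma}\label{lem:exist}
For $d\ge1$, $G\in\Pc(K)$, and $2\le k\le\infty$, problem \eqref{eq:MCB} has an almost everywhere unique solution $\delta_{k,G}$. Its law $H_{k,G}$ is the unique projection of $\nu_G$ onto $\Cc_k(G)$. If $d=1$, then $\delta_{k,G}=Q_{H_{k,G}}\circ F$.
\end{lemma}

For the rest of the section $d=1$. The projection depends on $G$ in two ways: through the prescribed moments, and through the law $\nu_G$ being projected. The next result controls the first dependence.

We say that $H$ and $\tilde H$ \emph{cross at most $k-1$ times} if there are no points $t_0<\dots<t_k$ at which $H-\tilde H$ takes nonzero values of alternating sign.

\begin{theorem}\label{thm:cross}
Let $\nu$ be an atomless, compactly supported law on $\R$, let $2\le k<\infty$, and let $G,\tilde G\in\Pc(K)$. The projections $H$ and $\tilde H$ of $\nu$ onto $\Cc_k(G)$ and $\Cc_k(\tilde G)$ cross at most $k-1$ times. Consequently,
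\[
W_k(H,\tilde H)\le4(1+M)\max_{j\le k}|m_j(G)-m_j(\tilde G)|^{1/k}.
\]
\end{theorem}

The theorem makes no reference to the likelihood, and its constant depends on neither $\nu$ nor $k$. It applies when the transport map has jumps and when the moments lie on the boundary of the moment space.

For the second dependence we use the Gaussian likelihood. For $u\in[0,1]$, write $\bar u=u\wedge(1-u)$.

\begin{lemma}\label{lem:source}
Let $G,\tilde G\in\Pc(K)$ satisfy $v:=\Var(G)>0$ and $\Var(\tilde G)\le2v$, and let $2\le k\le\infty$. Let $a$ be the quantile function of $\nu_G$, and let $\tilde a$ be that of a compactly supported law $\tilde\nu$. Suppose that, for some $\eta\ge0$ and nonnegative $\zeta\in L^2(0,1)$,
\begin{equation}\label{eq:pert}
|\tilde a(u)-a(u)|\le\eta\,\big(v^{3/8}+v\,\bar u^{-3/8}\big)+\zeta(u)\qquad(0<u<1).
\end{equation}
If $H$ and $\tilde H$ are projections of $\nu_G$ and $\tilde\nu$ onto the same set $\Cc_k(\tilde G)$, then
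\[
W_2^2(H,\tilde H)\lesssim\eta+\|\zeta\|_2^{4/7}.
\]
\end{lemma}

Finally, we quantify how closely the oracle reproduces the latent distribution.

\begin{proposition}\label{prop:bias}
For $d=1$ and $2\le k<\infty$, we have $\sup_{G\in\Pc(K)}W_2^2(H_{k,G},G)\asymp k^{-2}$.
\end{proposition}

\section{Empirical Moment-Constrained Denoising}\label{sec:emp}

Now $G$ is unknown. Proofs are given in Appendix~\ref{app:emp}.

\subsection{Univariate Denoising}

Let $\mathrm{He}_j$ be the probabilists' Hermite polynomials, so that $\E\,\mathrm{He}_j(Z)=m_j(G)$. Put $B=2M+4$, and let $Z_{(1)}<\dots<Z_{(n)}$ be the order statistics.

Our procedure is Algorithm~\ref{alg}. Lines 1 and 2 are a weighted form of the denoised method of moments \cite{WY}, and they do not depend on $k$. Lines 4 and 5 are the linear program and barycentric projection of \cite[Algorithm~2]{JIS}, written in terms of quantiles. Any measurable choice of minimizers is allowed.

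\begin{algorithm}[h]
\caption{An EB approximation of $\delta_{k,G}$ for $d=1$.}\label{alg}
\begin{algorithmic}[1]
\State $\hat m_j\leftarrow n^{-1}\sum_i\mathrm{He}_j(Z_i)$ for $1\le j\le\lceil\log n\rceil$
\State $\hat G\leftarrow$ a minimizer over $H\in\Pc(K)$ of $\sum_{j\le\lceil\log n\rceil}(B\sqrt j)^{-2j}(m_j(H)-\hat m_j)^2$
\State $\hat\delta_\B\leftarrow$ the posterior mean under the prior $\hat G$
\State $\hat H\leftarrow$ a projection of the empirical law of $\hat\delta_\B(Z_1),\dots,\hat\delta_\B(Z_n)$ onto $\Cc_k(\hat G)$
\State $\hat\delta(Z_{(i)})\leftarrow n\int_{(i-1)/n}^{i/n}Q_{\hat H}(u)\dd u$ for $1\le i\le n$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $d=1$, and let $\Gc$ be $\Pc(K)$ or $\Pc_+(K)$. There are $c,C,n_0$, depending only on $M$, such that for all $n\ge n_0$ and $3\le k\le\infty$,
\[
c\,\rho_{n,k}\le\mathsf R_{n,k}(\Gc)\le C\rho_{n,k}\qquad\text{and}\qquad c\,\rho_{n,k}\le\mathsf W_{n,k}(\Gc)\le C\rho_{n,k}.
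\]
The upper bounds are attained by $\hat\delta$ and $\hat H$ from Algorithm~\ref{alg}.
\end{theorem}

The second pair of inequalities gives the best uniform value of the rate left unspecified in \cite[Appendix~C]{JIS}. The methodology of that paper allows the user to choose the unconstrained denoiser, and much of this freedom remains.

\begin{theorem}\label{thm:modular}
In the setting of Theorem~\ref{thm:main}, replace line 3 of Algorithm~\ref{alg} by any nondecreasing data-dependent function $\hat\delta_\B$ satisfying $\E\,n^{-1}\sum_i|\hat\delta_\B(Z_i)-\delta_\B(Z_i)|^2\le\alpha_n$. Then
\[
\E\,\frac1n\sum_{i=1}^n|\hat\delta(Z_i)-\delta_{k,G}(Z_i)|^2\lesssim\rho_{n,k}+\alpha_n^{2/7}.
\]
In particular, if $\alpha_n\lesssim n^{-7/8}$ uniformly in $G$, the procedure has the minimax rate for every $k\ge4$.
\end{theorem}

The posterior mean under the nonparametric maximum likelihood estimator meets this requirement \cite{SGS}. We can also bound the deconvolution error of the denoised data.

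\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, the empirical law $\bar H_n$ of $\hat\delta(Z_1),\dots,\hat\delta(Z_n)$ satisfies $\E\,W_2^2(\bar H_n,G)\lesssim(k\wedge k_n)^{-2}$ for all $G\in\Pc(K)$.
\end{corollary}

For $k\le k_n$, the ratio of the estimation error $\rho_{n,k}$ to the approximation error $k^{-2}$ is $kn^{-1/k}$. It reaches constant order at $k=k_n$, and from there on the denoised data form a rate-optimal estimate of $G$.

\subsection{Multivariate Denoising}

One might expect a result like Theorem~\ref{thm:main} in higher dimensions, with an exponent depending on $d$. There is none.

\begin{theorem}\label{thm:multi}
Let $d\ge2$ and $3\le k<\infty$, and let $\Gc$ be $\Pc(K)$ or $\Pc_+(K)$. There is $c>0$, depending only on $M$, such that for every $n\ge1$,
\[
\mathsf R_{n,k}(\Gc)\ge c\,k^{-2}\qquad\text{and}\qquad\mathsf W_{n,k}(\Gc)\ge c\,k^{-2}.
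\]
\end{theorem}

The reason is geometric. A prior with about $k/2$ collinear atoms can share its first $k$ moments with a diffuse law, and the oracle uses this freedom. If one atom is moved off the line by an arbitrarily small amount, the atoms become the zero set of a polynomial of degree at most $k$ that is nonnegative on $K$. Every feasible denoiser must then take its values among the atoms.

\section{Discussion}

For bounded univariate Gaussian means, the number of matched moments trades a worst-case approximation error of order $k^{-2}$ against an estimation error of order $\rho_{n,k}$. In several dimensions, the exactly constrained oracle is discontinuous in the prior. This suggests imposing multivariate moment constraints only up to a tolerance.

These are worst-case statements. The least favorable priors vary with $n$, and faster convergence at a fixed prior is not excluded. We have not treated $k=2$, for which \cite{JIS} give rates at nondegenerate priors without the support constraint. Nor have we treated unbounded priors or other likelihoods, although Theorem~\ref{thm:cross} applies to any model with a bounded scalar latent variable and an atomless posterior mean.

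\appendix

\section{Proofs from Section~\ref{sec:pop}}\label{app:pop}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Let $V$ be the affine hull of the support of $G$. The squared distance to $V$ is a quadratic polynomial, so every member of $\Cc_k(G)$ is supported on $V$. If $V$ is a point there is nothing more to prove. Otherwise $\delta_\B(z)$ depends only on the orthogonal projection of $z$ onto $V$. As a map from $V$ to itself, $\delta_\B$ has the nonsingular Jacobian $\Cov(\Theta\mid Z=z)$. Hence $\nu_G$ has a density on $V$.

The risk of $\delta$ is the Bayes risk plus $\E\|\delta(Z)-\delta_\B(Z)\|^2$. Minimize the quadratic cost over the compact convex set of couplings of $\nu_G$ with a member of $\Cc_k(G)$. Each minimizer is an optimal coupling of its marginals, so it is induced by a map \cite{Brenier}. The average of two minimizers is a minimizer, so their maps agree almost everywhere. Composing this map with $\delta_\B$ gives the unique solution. For $d=1$ the composition is nondecreasing and pushes $F$ to $H_{k,G}$, so it equals $Q_{H_{k,G}}\circ F$.
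\end{proof}

In the rest of this appendix $d=1$.

\begin{proof}[Proof of Theorem~\ref{thm:cross}]
Let $a$ be the quantile function of $\nu$ and put $\Delta=H-\tilde H$. Suppose that $\Delta$ alternates in sign at $t_0<\dots<t_k$. We will move $H$ and $\tilde H$ toward each other without changing the first $k$ moments of either.

Let $I_j$ be the maximal interval containing $t_j$ on which $\Delta$ has the strict sign of $\Delta(t_j)$. These intervals are disjoint, ordered, and contained in $K$. They have positive length by right continuity. There is a nonzero vector $(c_0,\dots,c_k)$ such that
\[
D=\sum_{j=0}^k c_j\Delta\mathbf 1_{I_j}\qquad\text{satisfies}\qquad\int_K t^iD(t)\dd t=0\quad(0\le i\le k-1).
\]
The $c_j$ are all nonzero and have the same sign. Otherwise $D$ would change sign at most $k-1$ times, and some polynomial $P$ of degree at most $k-1$ would have $\int PD>0$. After rescaling we may assume $0<c_j<1$ for all $j$.

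We claim that $H-D$ and $\tilde H+D$ are nondecreasing. Both lie between $H\wedge\tilde H$ and $H\vee\tilde H$. Take $s<t$. If $s$ and $t$ lie in the same $I_j$, or both lie outside $\bigcup_jI_j$, then each function is the same convex combination of $H$ and $\tilde H$ at the two points, and there is nothing to check. Otherwise, maximality of the intervals gives $s\le s'<t'\le t$ with $\Delta(s')\Delta(t')\le0$. Say $\Delta(s')\ge0\ge\Delta(t')$; the other case is symmetric. Then
\[
(H\vee\tilde H)(s)\le H(s')\le H(t')\le(H\wedge\tilde H)(t),
\]
which proves the claim.

After modification on a countable set, $H-D$ and $\tilde H+D$ are therefore distribution functions. By \eqref{eq:fubini} they belong to $\Cc_k(G)$ and $\Cc_k(\tilde G)$, respectively. Strict convexity of $A$ gives $A(H-D)+A(\tilde H+D)<A(H)+A(\tilde H)$ on $\bigcup_jI_j$, with equality elsewhere. Hence
\[
J_a(H-D)+J_a(\tilde H+D)<J_a(H)+J_a(\tilde H),
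\]
contradicting the optimality of $H$ and $\tilde H$.

Now let $H,\tilde H\in\Pc(K)$ be any two laws that cross at most $k-1$ times. Choose $s_1,\dots,s_{k-1}\in K$ at the sign changes of $\Delta$, padding the list with $-M$ if necessary, and set $P_j(t)=\prod_{i\le j}(t-s_i)$. Then $P_{k-1}\Delta$ has constant sign on $K$. By \eqref{eq:fubini} and the Korkin--Zolotarev inequality,
\begin{equation}\label{eq:KZ}
4^{1-k}W_k^k(H,\tilde H)\le\int_K|P_{k-1}\Delta|=\bigg|\int_KP_{k-1}\Delta\bigg|.
\end{equation}
Expanding $P_j$ gives
\begin{equation}\label{eq:newton}
\bigg|\int_KP_j\Delta\bigg|\le\sum_{i=0}^j\binom jiM^{j-i}\,|m_{i+1}(H)-m_{i+1}(\tilde H)|\qquad(0\le j\le k-1).
\end{equation}
These two displays imply the stated bound.
\end{proof}

We next record the regularity of the posterior mean. Let $v=\Var(G)>0$. The density of the posterior with respect to $G$ lies between $e^{-2M|z|-M^2/2}$ and $e^{2M|z|+M^2/2}$. A variance is a minimum of mean squared deviations, so
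\[
\delta_\B'(z)=\Var(\Theta\mid Z=z)=v\,e^{O(1+|z|)}.
\]
With $u=F(z)$, both $f(z)$ and $\bar u$ equal $e^{-z^2/2+O(1+|z|)}$. The quantile function of $\nu_G$ is $a=\delta_\B\circ F^{-1}$, and $a'(u)=\delta_\B'(z)/f(z)$. Thus, for every $\gamma>0$,
\begin{equation}\label{eq:slope}
c_\gamma\,v\,\bar u^{-1+\gamma}\le a'(u)\le C_\gamma\,v\,\bar u^{-1-\gamma}\qquad(0<u<1).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:source}]
Put $\Delta=\tilde H-H$ and $W=W_2(H,\tilde H)$, and let $\mu$ be the common mean of $H$ and $\tilde H$. Let $I_t$ be the interval with endpoints $H(t)$ and $\tilde H(t)$, and let $w(t)=\sup_{u\in I_t}\bar u$. Chebyshev's inequality gives $w(t)\le1\wedge 2v(t-\mu)^{-2}$. Therefore
\begin{equation}\label{eq:w}
\int_Kw^{3/4}\lesssim v^{1/2},\qquad\int_K(t-\mu)^2w(t)^{3/4}\dd t\lesssim v^{3/4}.
\end{equation}
Set $E^2=\int_{\{\Delta\ne0\}}\Delta^2w^{-3/4}$, which is finite because $|\Delta|\le2w$.

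Extend $a$ continuously to $[0,1]$. Optimality of $H$ over a convex set gives $\int_Ka(H)\Delta\ge0$. Using \eqref{eq:slope} with $\gamma=1/4$, we obtain
\[
J_a(\tilde H)-J_a(H)\ge\int_K\big[A(\tilde H)-A(H)-a(H)\Delta\big]\ge c\,vE^2.
\]
On the other hand $J_{\tilde a}(\tilde H)\le J_{\tilde a}(H)$, so
\[
J_a(\tilde H)-J_a(H)\le\int_K\int_{I_t}|a-\tilde a|\dd u\dd t.
\]
Direct integration shows that $\int_{I_t}\bar u^{-3/8}\dd u\le\frac85|\Delta(t)|w(t)^{-3/8}$. Also, $\int_K\int_{I_t}\zeta=\int_0^1\zeta|Q_H-Q_{\tilde H}|$. Inserting \eqref{eq:pert}, and applying Cauchy--Schwarz, \eqref{eq:w}, and $v\le M^2$, we find
\begin{equation}\label{eq:energy}
vE^2\lesssim\eta\,v^{5/8}E+\|\zeta\|_2W.
\end{equation}

Put $S=v^{3/8}E$. Taking $h(t)=|t-\mu|$ in \eqref{eq:fubini} and using \eqref{eq:w} gives
\[
W^2\le4\int_K|t-\mu||\Delta(t)|\dd t\lesssim S.
\]
So \eqref{eq:energy} yields $S^2\lesssim\eta S+v^{-1/4}\|\zeta\|_2S^{1/2}$, and hence $W^2\lesssim\eta+v^{-1/6}\|\zeta\|_2^{2/3}$. The independent coupling gives $W^2\le4v$. The lemma follows because $\min\{v,\,v^{-1/6}\|\zeta\|_2^{2/3}\}\le\|\zeta\|_2^{4/7}$.
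\end{proof}

The next two lemmas are used here and in Appendix~\ref{app:emp}. For $H,\tilde H\in\Pc(K)$ and $\omega>0$, define
\[
D_\omega=\sup\bigg\{\bigg|\int_Kg(t)\big(H(t)-\tilde H(t)\big)\dd t\bigg|:\ \|g^{(j)}\|_\infty\le\omega^j\text{ for all }j\ge0\bigg\}.
\]

\begin{lemma}\label{lem:smooth}
We have $W_2^2(H,\tilde H)\lesssim\omega^{-2}+D_\omega^{1/2}W_3^{3/2}(H,\tilde H)$. Moreover, if $\omega=\ell/(2eM)$ for an integer $\ell\ge1$, then
\begin{equation}\label{eq:taylor}
D_\omega\le e^\omega\max_{j\le\ell}|m_j(H)-m_j(\tilde H)|+2M\,2^{-\ell}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi$ be the probability density proportional to $(\sin(\omega t/6)/t)^6$. It is even and has a finite third moment, and its Fourier transform is supported in $[-\omega,\omega]$. Convolution with $\psi$ moves a law by at most $C/\omega$ in $W_2$, and it does not increase $W_3$.

With $\Delta=H-\tilde H$ and $g=\operatorname{sign}(\Delta*\psi)*\psi$, Bernstein's inequality gives
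\[
W_1(H*\psi,\tilde H*\psi)=\int|\Delta*\psi|=\int g\Delta\le D_\omega.
\]
H\"older's inequality for quantile functions gives $W_2^2\le W_1^{1/2}W_3^{3/2}$, which proves the first claim.

For \eqref{eq:taylor}, expand $g$ about $0$ to degree $\ell-1$ and use \eqref{eq:fubini}. The remainder on $K$ is at most $(\omega M)^\ell/\ell!\le2^{-\ell}$.
\end{proof}

For lower bounds we need priors whose oracle is known. The oracle depends on the prior through the posterior mean, so we construct the two together as a fixed point.

\begin{lemma}\label{lem:fixed}
Let $\kappa\ge2$ be an integer and let $0<s\le M$. Let $\Lambda$ be the identity, a Gauss rule with at least two nodes, or the three-point Lobatto rule. There are $G,H\in\Pc(K)$ with $G=\Lambda H$ such that:
\begin{enumerate}
\item[(a)] $W_2^2(H,\tilde H)\ge cs^2/N^2$ for every law $\tilde H$ supported on at most $N$ points;
\item[(b)] $H(\{-M\})\ge c$ and $\int(t+M)^\kappa\dd H(t)\le Cs^\kappa$;
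\item[(c)] $H_{k,G}=H$ whenever $\kappa\le k\le\infty$ and $H\in\Cc_k(G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p(y)=y+y^{\kappa-1}$ for $y\ge0$. For any $G$ with positive variance, define
\[
b_G(z)=\frac{\delta_\B(z)-\delta_\B(0)}{\delta_\B'(0)},\qquad
\tau_G(z)=-M+\min\big\{2M,\ s\,p^{-1}(b_G(z)\vee0)\big\},
\]
and let $T(G)=(\tau_G)_\#F_G$. Comparing the posteriors at $z$ and at $0$ gives $e^{-2M|z|}\le b_G'(z)\le e^{2M|z|}$.

We first check (a) and (b) for every $T(G)$. Let $z_*=e^{-2M}/2$. On $(0,z_*)$ we have $0<p^{-1}(b_G)\le b_G\le1/2$. Since $p'\le2$ on $[0,1/2]$, it follows that $\tau_G'\ge sz_*$ on $(0,z_*)$. Thus $\tau_G$ is within $sz_*^2/(4N)$ of a given $N$-point set on at most half of this interval. As $f\ge c$ there, (a) follows.

Next, $\tau_G=-M$ on $(-\infty,0]$, a set of $F_G$-probability at least $c$. Also,
\[
(\tau_G+M)^\kappa\le s^\kappa|b_G|^{\kappa/(\kappa-1)}\le s^\kappa(1+b_G^2),\qquad|b_G(z)|\le|z|e^{2M|z|}.
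\]
This proves (b).

By (a), $T(G)$ has infinite support and variance at least $v_0:=cs^2$. The set
\[
\mathcal S=\{G\in\Pc(K):\Var(G)\ge v_0\}
\]
is nonempty and weakly compact, and it is convex because the variance is concave. Since $\Lambda$ preserves two moments, $\Lambda\circ T$ maps $\mathcal S$ into itself. This map is weakly continuous: for each $z$, both $\tau_G(z)$ and the density of $F_G$ at $z$ are continuous in $G\in\mathcal S$, and dominated convergence applies. The Schauder--Tychonoff theorem gives a fixed point $G$. Set $H=T(G)$.

To prove (c), let $q$ be a polynomial of degree $\kappa$ with $q'(t)=p((t+M)/s)$. It is convex on $K$, and $\tau_G(z)$ maximizes $b_G(z)t-q(t)$ over $t\in K$. All feasible denoisers $\delta$ in \eqref{eq:MCB} share the values of $\E\,q(\delta(Z))$, $\E\,\delta(Z)$, and $\E\,\delta(Z)^2$. If $\tau_G$ is feasible, it therefore maximizes $\E[\delta_\B(Z)\delta(Z)]$ among them, and so it minimizes the risk.
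\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
For the upper bound, apply Lemma~\ref{lem:smooth} to $H_{k,G}$ and $G$ with $\ell=k$, using $W_3\le2M$. For the lower bound, apply Lemma~\ref{lem:fixed} with $\kappa=2$, $s=M$, and the Gauss rule with $\lfloor k/2\rfloor+1$ nodes. This rule preserves $k$ moments, so $H=H_{k,G}$ by (c). Now use (a) with $\tilde H=G$.
\end{proof}

\section{Proofs from Section~\ref{sec:emp}}\label{app:emp}

In the univariate results we take $n$ larger than a constant depending only on $M$. The definition of $k_n$ gives $n^{1/k_n}\asymp k_n$. The function $x\mapsto x^{-1}n^{-1/x}$ increases on $(0,\log n]$, and $k_n\le\log n$. Hence $\rho_{n,k}$ is nondecreasing in $k$, and
\begin{equation}\label{eq:rhofacts}
\rho_{n,k}\ge\tfrac13n^{-1/3}\quad(k\ge3),\qquad\rho_{n,k}\le(k\wedge k_n)^{-2},\qquad\rho_{n,\infty}\asymp k_n^{-2}.
\end{equation}

\subsection{Upper Bounds}

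The H\"older bound in Theorem~\ref{thm:cross} already gives the correct exponent for fixed $k$. The next lemma extracts the correct dependence on $k$ from the crossing property.

\begin{lemma}\label{lem:compare}
Let $3\le k\le\infty$ and $\xi\ge1$. Suppose that $H,\tilde H\in\Pc(K)$ satisfy
\[
|m_j(H)-m_j(\tilde H)|\le\xi n^{-1/2}(B\sqrt j)^j\qquad\text{for all integers }1\le j\le k.
\]
If $k\le k_n$, suppose also that they cross at most $k-1$ times. Then $W_2^2(H,\tilde H)\lesssim\xi\rho_{n,k}$.
\end{lemma}

\begin{proof}
First let $k\le k_n$, and use the notation of \eqref{eq:KZ} and \eqref{eq:newton}. Since $M\le B$,
\begin{equation}\label{eq:Pj}
\bigg|\int_KP_{j-1}\Delta\bigg|\le\xi n^{-1/2}(2B\sqrt j)^j\qquad(1\le j\le k).
\end{equation}
Set $y=n^{1/(2k)}/2$ and $\omega=y\sqrt k/(4eB)$. Note that $y\ge\sqrt{k_n}/2\ge\sqrt e$ for large $n$.

Let $g$ be as in the definition of $D_\omega$. Newton's interpolation formula reads
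\[
g(t)=\sum_{j=1}^{k-1}g[s_1,\dots,s_j]P_{j-1}(t)+g[s_1,\dots,s_{k-1},t]P_{k-1}(t).
\]
A divided difference of $g$ on $j$ nodes, possibly repeated, has absolute value at most $\omega^{j-1}/(j-1)!$. The last coefficient depends on $t$, but $P_{k-1}\Delta$ has constant sign, so \eqref{eq:Pj} controls that term as well. Using $1/(j-1)!\le(2e/j)^j$ and $(k/j)^j\le e^{k-j}$, we get
\[
D_\omega\le\frac{\xi}{\omega\sqrt n}\sum_{j=1}^ky^j\Big(\frac kj\Big)^{j/2}\le\frac{\xi\,k\,y^k}{\omega\sqrt n}=\frac{\xi\,k\,2^{-k}}{\omega}.
\]
By \eqref{eq:KZ} and \eqref{eq:Pj},
\[
W_3(H,\tilde H)\le W_k(H,\tilde H)\le8B\xi^{1/k}\sqrt k\,n^{-1/(2k)}\lesssim\xi^{1/3}k/\omega.
\]
Lemma~\ref{lem:smooth} now gives $W_2^2(H,\tilde H)\lesssim\omega^{-2}(1+\xi k^22^{-k/2})\lesssim\xi\rho_{n,k}$.

Next let $k>k_n$. Take $\ell=\lfloor k_n/2\rfloor$, so that $n^{-1/2}\le(2\ell)^{-\ell}$. With $\omega=\ell/(2eM)$, inequality \eqref{eq:taylor} gives
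\[
D_\omega\le\xi(C/\sqrt\ell)^\ell+2M\,2^{-\ell}\lesssim\xi2^{-\ell}.
\]
Since $W_3\le2M$, Lemma~\ref{lem:smooth} yields $W_2^2(H,\tilde H)\lesssim\xi\ell^{-2}\lesssim\xi\rho_{n,k}$.
\end{proof}

\begin{lemma}\label{lem:dmm}
Let $\hat G$ and $\hat\delta_\B$ be as in Algorithm~\ref{alg}. There is a random variable $\xi\ge2$ with $\E\xi\le3$ such that
\begin{equation}\label{eq:mom}
|m_j(\hat G)-m_j(G)|\le\xi n^{-1/2}(B\sqrt j)^j\qquad\text{for all }j\ge1.
\end{equation}
Moreover, for every $\gamma\in(0,1)$,
\begin{equation}\label{eq:bayes}
|\hat\delta_\B(z)-\delta_\B(z)|\le C_\gamma\,\xi\,n^{-(1-\gamma)/2}e^{\gamma z^2}\qquad\text{for all }z\in\R.
\end{equation}
\end{lemma}

\begin{proof}
For a standard normal variable $N$, we have $\mathrm{He}_j(z)=\E(z+\mathrm iN)^j$ and $\|N\|_{2j}\le\sqrt j$. Hence
\[
\E\,\mathrm{He}_j(Z)^2\le(M+2\sqrt j)^{2j}\le4^{-j}(B\sqrt j)^{2j}.
\]
Let $\|\cdot\|_*$ be the weighted Euclidean norm in line 2 of the algorithm. Then $\E\|\hat m-m(G)\|_*^2\le1/(3n)$. The vector $m(\hat G)$ is the projection of $\hat m$ onto a closed convex set containing $m(G)$, so it obeys the same bound. Set $\xi=2\vee\sqrt n\,\|m(\hat G)-m(G)\|_*$. This gives \eqref{eq:mom} for $j\le\lceil\log n\rceil$. For larger $j$, use $2M^j\le2\cdot2^{-j}B^j\le2n^{-1/2}B^j$.

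For \eqref{eq:bayes}, write $\delta_\B=L'/L$, where
\[
L(z)=\int e^{\theta z-\theta^2/2}\dd G(\theta)=\sum_{j\ge0}m_j(G)\frac{\mathrm{He}_j(z)}{j!},\qquad
L'(z)=\sum_{j\ge0}m_{j+1}(G)\frac{\mathrm{He}_j(z)}{j!}.
\]
Define $\hat L$ likewise from $\hat G$. Take the geometric mean of \eqref{eq:mom} and the bound $2M^j$, with weights $1-\gamma$ and $\gamma$. This shows that the errors in the moments of orders $j$ and $j+1$ are at most
\[
\xi n^{-(1-\gamma)/2}C^{j+1}(j!)^{(1-\gamma)/2}.
\]
Since $(\gamma z^2)^j\le j!\,e^{\gamma z^2}$, we also have
\[
|\mathrm{He}_j(z)|\le(|z|+\sqrt j)^j\le C_\gamma^{j+1}\sqrt{j!}\,e^{\gamma z^2/2}.
\]
The series $\sum_jC_\gamma^j(j!)^{-\gamma/2}$ converges, so $|\hat L-L|+|\hat L'-L'|\le C_\gamma\xi n^{-(1-\gamma)/2}e^{\gamma z^2/2}$. To conclude, use
\[
|\hat\delta_\B-\delta_\B|\le\frac{|\hat L'-L'|+M|\hat L-L|}{L}\qquad\text{and}\qquad L(z)\ge e^{-M|z|-M^2/2}.\qedhere
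\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}, and of Theorem~\ref{thm:modular}]
Write $H=H_{k,G}$ and $v=\Var(G)$. Let $V(u)=F(Z_{(\lceil nu\rceil)})$, which is the empirical quantile function of $n$ independent uniform variables.

\emph{Step 1: reduction to $W_2(\hat H,H)$.}
By Lemma~\ref{lem:exist} and Jensen's inequality,
\[
\frac1n\sum_{i=1}^n|\hat\delta(Z_i)-\delta_{k,G}(Z_i)|^2\le\|Q_{\hat H}-Q_H\circ V\|_2^2\le2W_2^2(\hat H,H)+2\|Q_H-Q_H\circ V\|_2^2.
\]
Let $r=\sup_u|V(u)-u|$, and extend $Q_H$ monotonically by $\pm M$ outside $(0,1)$. Then $|Q_H(u)-Q_H(V(u))|\le Q_H(u+r)-Q_H(u-r)$. The right side is at most $2M$ and has integral at most $4Mr$. The Dvoretzky--Kiefer--Wolfowitz inequality therefore gives
\begin{equation}\label{eq:dkw}
\E\|Q_H-Q_H\circ V\|_2^2\le8M^2\,\E r\lesssim n^{-1/2}.
\end{equation}
It remains to bound $\E W_2^2(\hat H,H)$.

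\emph{Step 2: small variance.}
By \eqref{eq:mom}, the means and variances of $G$ and $\hat G$ differ by at most $C_0\xi n^{-1/2}$, for some $C_0\ge1$. On the event $v\le C_0\xi n^{-1/3}$, the independent coupling gives $W_2^2(\hat H,H)\lesssim\xi n^{-1/3}$. We now work on the complementary event, where $v\ge n^{-1/3}$ and $\Var(\hat G)\le2v$.

\emph{Step 3: changing the moments.}
Let $H^\circ$ be the projection of $\nu_G$ onto $\Cc_k(\hat G)$. Since $v>0$, the law $\nu_G$ is atomless. Theorem~\ref{thm:cross} and Lemma~\ref{lem:compare} give
\[
W_2^2(H,H^\circ)\lesssim\xi\rho_{n,k}.
\]

\emph{Step 4: changing the projected law.}
Put $\lambda=(\log n)/n$ and $\gamma=1/200$. The Bernstein tail bound for binomial variables and a union bound over the order statistics show that, with probability at least $1-C/n$,
\begin{equation}\label{eq:event}
|V(u)-u|\le C(\sqrt{\lambda\bar u}+\lambda)\quad\text{and}\quad n^{-2}\le V(u)\le1-n^{-2}\qquad\text{for all }u\in(0,1).
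\end{equation}
The failure of \eqref{eq:event} contributes at most $C/n$ to the risk, so assume it holds.

Let $a$ be the quantile function of $\nu_G$. If $\bar u\ge C_1\lambda$ with $C_1$ large, then $|V(u)-u|\le\bar u/2$, and \eqref{eq:slope} gives
\[
|a(V(u))-a(u)|\lesssim v\,\bar u^{-1-\gamma}\sqrt{\lambda\bar u}\lesssim v\,\bar u^{-3/8}\lambda^{3/8-\gamma}.
\]
If $\bar u<C_1\lambda$, we integrate \eqref{eq:slope} from $1/2$ to $u$ and from $1/2$ to $V(u)$. This gives
\[
|a(V(u))-a(u)|\lesssim v(\bar u^{-\gamma}+n^{2\gamma})\lesssim v\,\bar u^{-3/8}\big(\lambda^{3/8-\gamma}+\lambda^{3/8}n^{2\gamma}\big).
\]
In both cases,
\begin{equation}\label{eq:aV}
|a(V(u))-a(u)|\lesssim n^{-1/3}\,v\,\bar u^{-3/8}.
\end{equation}
Since $\hat\delta_\B$ is nondecreasing, the law projected in line 4 has quantile function
\[
\tilde a(u)=a(V(u))+(\hat\delta_\B-\delta_\B)(Z_{(\lceil nu\rceil)}).
\]

For Theorem~\ref{thm:main}, note that \eqref{eq:event} implies $\max_iZ_i^2\le5\log n$ for large $n$. By \eqref{eq:bayes} and $v\ge n^{-1/3}$,
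\[
\max_i|\hat\delta_\B(Z_i)-\delta_\B(Z_i)|\lesssim\xi n^{-1/2+6\gamma}\le\xi n^{-11/24}\le\xi n^{-1/3}v^{3/8}.
\]
Together with \eqref{eq:aV}, this verifies \eqref{eq:pert} with $\eta=C\xi n^{-1/3}$ and $\zeta=0$. Lemma~\ref{lem:source} gives $W_2^2(H^\circ,\hat H)\lesssim\xi n^{-1/3}$. Combining the four steps, taking expectations, and using \eqref{eq:rhofacts} proves both upper bounds.

For Theorem~\ref{thm:modular}, use instead $\eta=Cn^{-1/3}$ and $\zeta(u)=|\hat\delta_\B-\delta_\B|(Z_{(\lceil nu\rceil)})$. Jensen's inequality gives $\E\|\zeta\|_2^{4/7}\le\alpha_n^{2/7}$. The last assertion of that theorem holds because $\rho_{n,k}\ge n^{-1/4}/4$ for $k\ge4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Apply the triangle inequality along the following four laws: $\bar H_n$, the empirical law of the $\delta_{k,G}(Z_i)$, $H_{k,G}$, and $G$. By Theorem~\ref{thm:main}, \eqref{eq:dkw}, and Proposition~\ref{prop:bias}, the three expected squared distances are at most constant multiples of $\rho_{n,k}$, $n^{-1/2}$, and $k^{-2}$. Now use \eqref{eq:rhofacts}.
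\end{proof}

\subsection{Lower Bounds}

We use Le Cam's two-point method in a form that also covers priors of full support.

\begin{lemma}\label{lem:lecam}
Let $d\ge1$ and $G_0,G_1\in\Pc(K)$. Write $F_j=F_{G_j}$ and $H_j=H_{k,G_j}$. If $\chi^2(F_0\|F_1)\le1/n$, then both $\mathsf R_{n,k}(\Pc_+(K))$ and $\mathsf W_{n,k}(\Pc_+(K))$ are at least
\[
\tfrac1{12}\big(W_2^2(H_0,H_1)-4M^2\TV(F_0,F_1)\big).
\]
\end{lemma}

\begin{proof}
Let $f_j$ be the density of $F_j$, and put $\pi=\int f_0^{\otimes n}\wedge f_1^{\otimes n}$. The hypothesis gives $\pi\ge1-\frac12\sqrt{e-1}>\frac13$. For any $\hat H$, the triangle inequality shows that its average risk under $G_0$ and $G_1$ is at least $\frac\pi4W_2^2(H_0,H_1)$.

For a denoiser, separate the $i$th coordinate from the others in $f_0^{\otimes n}\wedge f_1^{\otimes n}$, using $(xx')\wedge(yy')\ge(x\wedge y)(x'\wedge y')$. The remaining coordinates integrate to at least $\pi$. So the average risk of each $\hat\delta_i$ is at least
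\[
\frac\pi4\int\|\delta_{k,G_0}-\delta_{k,G_1}\|^2(f_0\wedge f_1)\ge\frac\pi4\big(W_2^2(H_0,H_1)-4M^2\TV(F_0,F_1)\big).
\]
The last inequality follows by pushing forward a maximal coupling of $F_0$ and $F_1$.

Now apply these bounds to $G_j^\varepsilon=(1-\varepsilon)G_j+\varepsilon U\in\Pc_+(K)$, where $U$ is uniform on $K$, and let $\varepsilon\to0$. The total variation distance and $\pi$ converge, so it suffices to show that $H_{k,G_j^\varepsilon}\to H_j$. We have $\nu_{G_j^\varepsilon}\to\nu_{G_j}$ by dominated convergence. The law $(1-\varepsilon)H_j+\varepsilon U$ belongs to $\Cc_k(G_j^\varepsilon)$ and tends to $H_j$. Thus every limit point of $H_{k,G_j^\varepsilon}$ lies in $\Cc_k(G_j)$ and is at least as close to $\nu_{G_j}$ as $H_j$ is. By Lemma~\ref{lem:exist}, it equals $H_j$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Let $\kappa=k\wedge k_n$ and $s=c_0\sqrt\kappa\,n^{-1/(2\kappa)}$, where $c_0\le M$ will be chosen small. Since $\kappa^\kappa\le n$, we have $s\le M$. Let $G_1$ be the prior from Lemma~\ref{lem:fixed} with $\Lambda$ the identity. By part (c), $H_{k,G_1}=G_1$.

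Let $G_0$ be the Gauss quadrature of $G_1$ with $\kappa/2$ nodes if $\kappa$ is even. If $\kappa$ is odd, let it be the Radau quadrature with $(\kappa-1)/2$ interior nodes. In both cases $G_0$ and $G_1$ share their first $\kappa-1$ moments. With $t_i$ the interior nodes, set
\[
P(t)=\prod_i(t-t_i)^2\quad(\kappa\text{ even}),\qquad P(t)=(t+M)\prod_i(t-t_i)^2\quad(\kappa\text{ odd}).
\]
This polynomial is monic of degree $\kappa\le k$, is nonnegative on $K$, and has $\int P\dd G_0=0$. Every law in $\Cc_k(G_0)$ is therefore supported on its zeros. Lemma~\ref{lem:fixed}(a) gives
\begin{equation}\label{eq:sep}
W_2^2(H_{k,G_0},H_{k,G_1})\ge cs^2/\kappa^2=c\,c_0^2\,\rho_{n,k}.
\end{equation}

We next show that the two priors are hard to distinguish. Let $\mu_{i,j}=\int(t+M)^j\dd G_i$. These agree for $j<\kappa$, and $\mu_{1,\kappa}-\mu_{0,\kappa}=\int P\dd G_1\ge0$. By Lemma~\ref{lem:fixed}(b),
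\[
0\le\mu_{i,j}\le C(2M)^{j-\kappa}s^\kappa\qquad(i=0,1,\ j\ge\kappa).
\]
The atom of $G_1$ at $-M$ gives $f_1(z)\ge c\,\varphi(z+M)$, where $\varphi$ is the standard normal density. Expanding in Hermite polynomials centered at $-M$ and using their orthogonality, we obtain
\[
\chi^2(F_0\|F_1)\lesssim\int\frac{(f_0(z)-f_1(z))^2}{\varphi(z+M)}\dd z=\sum_{j\ge\kappa}\frac{(\mu_{0,j}-\mu_{1,j})^2}{j!}\lesssim\frac{s^{2\kappa}}{\kappa!}\le\frac{(ec_0^2)^\kappa}{n}.
\]
Choose $c_0$, depending only on $M$, so that $\chi^2(F_0\|F_1)\le1/n$. Then $\TV(F_0,F_1)\le n^{-1/2}$, which is negligible compared with $\rho_{n,k}\ge n^{-1/3}/3$. Lemma~\ref{lem:lecam} and \eqref{eq:sep} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Apply Lemma~\ref{lem:fixed} on $[-M,M]$ with $\kappa=2$ and $s=M$. If $k\ge4$, use the Gauss rule with $r+1$ nodes, where $r=\lfloor k/2\rfloor$. If $k=3$, use the Lobatto rule. Either rule preserves $k$ moments and has at most $k$ nodes.

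Place the resulting laws $G$ and $H$ on the first coordinate axis of $\R^d$, and call them $G_0$ and $H_0$. The set $\Cc_k(G_0)$ and the law $\nu_{G_0}$ are the images of their univariate counterparts under this embedding. Hence $H_{k,G_0}=H_0$ by Lemma~\ref{lem:fixed}(c).

Let $t_0\in(-M,M)$ be an interior node. For small $h>0$, define $G_h\in\Pc(K)$ by moving the atom of $G_0$ at $t_0e_1$ to $t_0e_1+he_2$. We construct a polynomial $P$ of degree at most $k$ that is nonnegative on $K$ and whose zeros in $K$ are exactly the nodes of $G_h$.

If $k\ge4$, let $t_1,\dots,t_r$ be the other nodes and let $R(t)=\prod_{i=1}^r(t-t_i)$. Take
\[
P(x)=x_2^2(x_2-h)^2+x_2^2(x_1-t_0)^2+\big(hR(x_1)-R(t_0)x_2\big)^2+\sum_{i\ge3}x_i^2.
\]
Its degree is at most $\max\{4,2r\}\le k$. A zero with $x_2=0$ must have $R(x_1)=0$, and a zero with $x_2\ne0$ must be the displaced node.

If $k=3$, let $\ell_\pm(x_1,x_2)$ be an affine function whose zero set is the line through $(\pm M,0)$ and $(t_0,h)$. Take
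\[
P(x)=(M-x_1)\,\ell_-^2+(M+x_1)\,\ell_+^2+\sum_{i\ge3}x_i^2.
\]
This vanishes at $\pm Me_1$. Any other point of $K$ has $|x_1|<M$, so it is a zero only if it is the displaced node, where the two lines meet.

In both cases $\int P\dd H_{k,G_h}=\int P\dd G_h=0$, so $H_{k,G_h}$ has at most $k$ support points. Projecting onto the first coordinate and applying Lemma~\ref{lem:fixed}(a), we get
\[
W_2^2(H_{k,G_0},H_{k,G_h})\ge c\,k^{-2}\qquad\text{for every small }h>0.
\]
On the other hand, joint convexity of the $\chi^2$ divergence gives $\chi^2(F_{G_0}\|F_{G_h})\le e^{h^2}-1$. For fixed $n$, apply Lemma~\ref{lem:lecam} and let $h\to0$.
\end{proof}

\end{document}
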